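# ADAPTIVE MULTILEVEL CORRECTION NEAR THE BANG-BANG LIMIT: COARSE MESH CONDITIONS AND EXAMPLES OF DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive multilevel correction method of Gong, Xie and Yan for box-constrained elliptic optimal control requires a coarsest mesh size $h_0$ that is small in an unspecified way, depending on the regularization parameter $\alpha$. We relate this requirement to the geometry of the inactive set. Suppose that the adjoint state is small only on a layer of thickness $\delta$, in the sense of a measure bound on balls. For the Laplacian on a convex polygon or polyhedron and quasi-uniform coarse meshes, we prove linear convergence when $h_0^3\min\{\delta,h_0\}\le c\alpha$, and optimal rates for small marking parameters, provided the adaptive mesh size tends to zero. Marking one extra element per step ensures this proviso. The condition is sharp up to a constant: for controls in $[-1,1]$ and small $h_0$ with $h_0^3\min\{\delta,h_0\}\ge C\alpha$, we construct an $L^2$ target in the same class for which the iterates oscillate forever. If the bang-bang limit satisfies a transversality condition, one coarse mesh works for all $\alpha>0$. A second example shows that a global measure bound on the adjoint state does not suffice for this.

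**Keywords:** Optimal control problems, control constraints, bang-bang control, adaptive finite element method, multilevel correction method, lower bounds

**Subject Classification:** 49J30, 49M25, 65N12, 65N30, 65N55

## 1. Introduction

Adaptive finite element methods for elliptic optimal control are well understood when the discrete optimization problem is solved on every mesh. For the variational discretization of Hinze [16], convergence and optimal complexity were proved in [15]. Gong, Xie and Yan [13, 14], building on the multilevel correction scheme for eigenvalue problems [18], avoid the large optimization problems. After each refinement they solve two boundary value problems, add the two solutions to a fixed coarse space, and optimize in the enriched space only.

The saving depends on how small the coarse space can be. The convergence theorem of [14] assumes $h_0\ll1$. The complexity theorem also assumes that the error never drops too fast ([14, (4.27)]). Remark 3.2 of [14] suggests that $h_0$ must decrease with $\alpha$, without saying how fast or whether the method otherwise fails.

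Related two-grid methods have explicit restrictions. The preconditioner estimates of [9] require $h^2/\alpha$ to be small, and those of [10] for control constraints require at least that $h/\alpha$ be small. Multigrid methods that are robust in $\alpha$ are known for the coupled system without constraints, see [2]. The dependence of the discretization error on $\alpha$ is studied in [12], and under a measure condition on the adjoint state in [6, 7, 22]. None of these works covers the correction iteration, whose coarse space changes with the iterate.

In this paper we show that the admissible coarse mesh is governed by the set where the optimal adjoint state $p$ is small. Put $Z_\varepsilon=\{x\in\Omega:|p(x)|\le\varepsilon\}$. We say that $p$ has a *$\delta$-layer* if

$$|Z_\varepsilon\cap B_\rho|\le \frac{\varepsilon}{\alpha}\,\delta\,\rho^{d-1}\qquad\text{for all }\varepsilon\ge\alpha\text{ and all balls }B_\rho\subset\mathbb R^d .\tag{1.1}$$

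The inactive set is then no larger, in any ball, than a layer of thickness of order $\delta$. For the Laplacian on a convex domain and quasi-uniform coarse meshes, our results are as follows.

1. Under (1.1), the method converges if
$$h_0\le c\max\{(\alpha/\delta)^{1/3},\ \alpha^{1/4}\}\tag{1.2}$$
and the adaptive mesh size tends to zero. It then has optimal rates for small marking parameters, without [14, (4.27)] (Theorem 3.3). This theorem also has a form for general coefficients, domains and coarse meshes.
2. If the problem with $\alpha=0$ satisfies a transversality condition, the same conclusions hold with one coarse mesh for all $\alpha>0$ (Corollary 3.4).
3. Condition (1.2) cannot be improved beyond its constant. If $h_0$ is small and violates it by a large factor, the controls fail to converge for some target satisfying (1.1) (Theorem 5.2).
4. The localization to balls cannot be dropped. For every coarse mesh, every $M>0$ and all small $\alpha$, the method fails for some target with $|Z_\varepsilon|\le M\varepsilon$ for all $\varepsilon\ge\alpha$ (Theorem 5.4).

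The two examples use the bounds $\pm1$. They concern the full algorithm, with its own initialization and with Dörfler marking of the largest indicators. Their targets depend on $\alpha$ and on the initial meshes, and we do not bound them uniformly in $L^2$. The positive result involves no norm of the target either.

The exponent three has a simple origin. The part of a solution missed by the coarse space is of order $h_0^2$ in $L^2$ and $h_0$ in $H^1$. Its squared trace on a hypersurface is therefore of order $h_0^3$. The control reacts to it with gain $1/\alpha$ on a layer of thickness $\delta$.

The paper is organized as follows. Section 2 recalls the problem and the algorithm, and Section 3 proves convergence. Section 4 constructs targets that steer the adaptive meshes. Section 5 contains the two examples.

Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron, and $d_x=\operatorname{dist}(x,\partial\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms.

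## 2. Multilevel correction method for the optimal control problem

Let $Lv=-\operatorname{div}(A\nabla v)+cv$, where $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. Let $a(\cdot,\cdot)$ and $\|\cdot\|_a$ be the associated form and norm on $H_0^1(\Omega)$, and let $S=L^{-1}$. Given $\alpha>0$ and a target $y_d\in L^2(\Omega)$, consider

$$\min_{u\in U_{ad}}\ \frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2,\qquad U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\},\tag{2.1}$$

with constants $u_a<u_b$. The solution is characterized by

$$y=Su,\qquad p=S(y-y_d),\qquad(\alpha u+p,v-u)\ge0\quad\forall v\in U_{ad}.\tag{2.2}$$

The inequality is equivalent to $u=\Pi(-p/\alpha)$, where $\Pi$ is the projection onto $[u_a,u_b]$.

For a finite-dimensional $X\subset H_0^1(\Omega)$, let $R_X$ be the $a$-orthogonal projection onto $X$ and let $S_X=R_XS$. *Solving the problem in $X$* means solving (2.2) with $S_X$ in place of $S$. Set

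$$\gamma(X)=\sup_{\|f\|=1}\|(S-S_X)f\|_a .$$

The Aubin–Nitsche argument gives

$$\|v\|\le\gamma(X)\|v\|_a\qquad\text{if }R_Xv=0.\tag{2.3}$$

Let $\mathcal T_0$ be the coarse simplicial mesh, with largest diameter $h_0$. Let $\mathcal T_1$ be a conforming refinement of it, admissibly labelled for newest vertex bisection [21]. The later meshes $\mathcal T_k$ are generated by bisection. In one step each marked element is bisected at least once, and at most $n_0$ generations are created in any element, for a fixed $n_0$ (see [11]).

We denote the linear finite element spaces by $V_k\subset H_0^1(\Omega)$, and write $R_k=R_{V_k}$, $S_k=S_{V_k}$ and $\gamma_0=\gamma(V_0)$. For data $f=(f_1,f_2)$, finite element functions $v=(v_1,v_2)$ and a set $\mathcal U$ of elements, let

$$\eta(f,v;\mathcal U)^2=\sum_{T\in\mathcal U}\sum_{i=1}^2\Big(h_T^2\|f_i-Lv_i\|_{L^2(T)}^2+h_T\|[A\nabla v_i]\cdot n\|_{L^2(\partial T\cap\Omega)}^2\Big),\qquad h_T=|T|^{1/d}.$$

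On $\mathcal T_k$ we write $\eta_k(\mathcal U)$ for the choice $f=(u_k,y_k-y_d)$, $v=(y_k,p_k)$. We write $\tilde\eta_k(\mathcal U)$ for $f=(u,y-y_d)$, $v=(R_ky,R_kp)$. The argument is omitted when $\mathcal U=\mathcal T_k$.

**Algorithm 2.1** ([14, Algorithms 3.1 and 3.6]). *Fix $\theta\in(0,1)$.*

1. *Solve the problem in $W_1=V_1$ to obtain $(u_1,y_1,p_1)$, and set $k=1$.*
2. *Add elements to $\mathcal M_k$ in order of decreasing indicator until $\eta_k(\mathcal M_k)^2\ge\theta\eta_k^2$.*
3. *Refine $\mathcal M_k$ to obtain $\mathcal T_{k+1}$.*
4. *Compute $y_{k+1}^*=S_{k+1}u_k$ and $p_{k+1}^*=S_{k+1}(y_k-y_d)$.*
5. *Solve the problem in $W_{k+1}=V_0+\operatorname{span}\{y_{k+1}^*,p_{k+1}^*\}$ to obtain $(u_{k+1},y_{k+1},p_{k+1})$. Increase $k$ and return to step 2.*

Step 2 is the usual way to find a Dörfler set [8] of minimal cardinality. In the *safeguarded* algorithm, one element of largest measure is marked as well, chosen by a rule that depends only on the mesh. This forces $\max_{T\in\mathcal T_k}h_T\to0$. A safeguard of this kind is used in [1]. All results below apply to both versions.

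The quantity $\tilde\eta_k$ is the residual estimator of two boundary value problems with fixed data, so the standard theory applies to it. We write $(y,p)\in\mathcal A^s$ if, for each $N\ge1$, some refinement of $\mathcal T_1$ with at most $N$ additional elements has $\tilde\eta\le CN^{-s}$.

**Lemma 2.2** ([3, 4, 21]). *The following properties hold.*

(i) *$|\eta(f,v;\mathcal U)-\eta(f',v';\mathcal U)|\le C(\|f-f'\|+\|v-v'\|_a)$.*

(ii) *$\|y-R_ky\|_a+\|p-R_kp\|_a\le C\tilde\eta_k$.*

(iii) *If $\tilde\eta_k(\mathcal M_k)^2\ge\theta'\tilde\eta_k^2$ for some $\theta'>0$ and all $k\ge k_0$, then $\tilde\eta_{k+j}\le C\lambda^j\tilde\eta_k$ for all $k\ge k_0$ and $j\ge0$, with some $\lambda<1$.*

(iv) *There is $\theta_*>0$ such that, if $\theta'<\theta_*$ and $(y,p)\in\mathcal A^s$, each $\mathcal T_k$ has a subset $\mathcal U$ with $\tilde\eta_k(\mathcal U)^2\ge\theta'\tilde\eta_k^2$ and $\#\mathcal U\le C\tilde\eta_k^{-1/s}$.*

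(v) *$\#\mathcal T_k-\#\mathcal T_1\le C\sum_{j<k}\#\mathcal M_j$.*

We next derive the error equations. Put

$$w_k=u_k-u,\quad z_k=y_k-y,\quad r_k^y=y-R_ky,\quad r_k^p=p-R_kp,\quad D_k=S_k-S_{W_k},$$

and $w_0=z_0=0$. The operator $D_k$ is self-adjoint in $L^2(\Omega)$. Since $V_0\subset W_k\subset V_k$,

$$R_0D_kf=0,\qquad\|D_kf\|_a\le\gamma_0\|f\|.\tag{2.4}$$

**Lemma 2.3.** *For $k\ge1$,*

$$z_k=S_{W_k}w_k+D_kw_{k-1}-r_k^y,\qquad p_k-p=S_{W_k}z_k+D_kz_{k-1}-r_k^p.\tag{2.5}$$

*Proof.* We have $z_k=S_{W_k}w_k-D_ku-r_k^y$ and $D_1=0$. For $k\ge2$, the inclusion $S_ku_{k-1}\in W_k$ gives $D_ku_{k-1}=0$, so $-D_ku=D_kw_{k-1}$. The second identity follows in the same way from $D_k(y_{k-1}-y_d)=0$. $\square$

## 3. Convergence for thin inactive sets

Let $\ell(x)=\min\{\gamma_0,d_x\}$ and define

$$\Theta=\gamma_0^2\,\sup\Big\{\frac{\ell(x)\,|Z_\varepsilon\cap B_\rho(x)|}{\varepsilon\rho^{d-1}}:\ x\in\Omega,\ 0<\rho\le\frac{\ell(x)}2,\ \varepsilon\ge\alpha\Big\}.\tag{3.1}$$

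The weight $\ell$ allows $p$ to flatten near the boundary, as it does at convex corners. If $p$ has a $\delta$-layer, then (1.1) and the bound $|Z_\varepsilon\cap B_\rho|\le|B_\rho|$ give

$$\Theta\le3\gamma_0^3\min\{\delta,\gamma_0\}/\alpha.\tag{3.2}$$

We measure a control error $w\in U_{ad}-u$ by

$$\Gamma(w)=\alpha\|w\|^2+(\alpha u+p,w)=\int_\Omega\big(\alpha w^2+|\alpha u+p|\,|w|\big)\,dx.$$

Keeping the second term is familiar from bang-bang error analysis [6, 7, 22], where it controls an $L^1$ norm. Here it controls an $H^{-1}$ norm.

We use the following theorem of Meyers and Ziemer [20], see also [19]. If a measure $\nu\ge0$ on $\mathbb R^d$ satisfies $\nu(B_\rho)\le M\rho^{d-1}$ for all balls, then

$$\int|f|\,d\nu\le C_dM\int|\nabla f|\,dx\qquad\forall f\in C_c^\infty(\mathbb R^d).\tag{3.3}$$

When $\nu$ has a bounded density, this extends to $W^{1,1}(\mathbb R^d)$ by approximation.

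**Lemma 3.1.** *There is $C_0$, depending only on $\Omega$, $L$, $u_a$ and $u_b$, such that, with $q=C_0\sqrt\Theta$,*

$$|(w,v)|\le\frac q{2\gamma_0}\,\Gamma(w)^{1/2}\big(\|v\|_a+\gamma_0^{-1}\|v\|\big)\qquad\forall w\in U_{ad}-u,\ v\in H_0^1(\Omega).\tag{3.4}$$

*Proof.* We first localize (3.3). By Vitali's lemma, $\Omega$ is covered by balls $B^i$ with centres $x_i$ and radii $\ell_i/20$, where $\ell_i=\ell(x_i)$, such that the concentric balls of radii $\ell_i/100$ are disjoint. As $\ell$ is 1-Lipschitz, the doubled balls $2B^i$ have bounded overlap, and $0.9\ell_i\le\ell\le1.1\ell_i$ on $2B^i$.

A nonempty set $B_\rho\cap2B^i$ lies in a ball centred in $2B^i$ of radius $\min\{2\rho,\ell_i/5\}$, and that ball is admissible in (3.1). Hence, for $\varepsilon\ge\alpha$, Lebesgue measure on $Z_\varepsilon\cap2B^i$ satisfies the hypothesis of (3.3) with $M=C\Theta\varepsilon/(\gamma_0^2\ell_i)$. Apply (3.3) to $f$ times a cutoff for $B^i$ and sum over $i$. This gives

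$$\frac1\varepsilon\int_{Z_\varepsilon}f\le\frac{C\Theta}{\gamma_0^2}\int_\Omega\Big(\frac{|\nabla f|}\ell+\frac f{\ell^2}\Big),\qquad0\le f\in W^{1,1}(\Omega),\ \varepsilon\ge\alpha.\tag{3.5}$$

Let $\beta=u_b-u_a$ and $\mu=\max\{|u_a|,|u_b|\}$. For $\xi\ge0$, the function

$$t\mapsto\max_{0\le\omega\le\beta}\big((t-\xi)\omega-\alpha\omega^2\big)$$

vanishes at $0$ and has derivative $\min\{\beta,(t-\xi)_+/(2\alpha)\}$. We use this pointwise with $\xi=|\alpha u+p|$ and $\omega=|w|$. If $\xi<t$, then $|p|\le\varepsilon(t):=t+\alpha(1+\mu)$. Also $\min\{\beta,t/(2\alpha)\}\le Ct/\varepsilon(t)$. Therefore

$$|(w,v)|-\Gamma(w)\le C\int_0^\infty\frac t{\varepsilon(t)}\,\big|Z_{\varepsilon(t)}\cap\{|v|>t\}\big|\,dt.$$

Following Maz'ya's truncation method [19], apply (3.5) to $f_t=\min\{1,(2|v|/t-1)_+\}$. This function equals $1$ on $\{|v|>t\}$, and

$$\int_0^\infty t|\nabla f_t|\,dt=2|v||\nabla v|,\qquad\int_0^\infty tf_t\,dt\le2v^2 .$$

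Hardy's inequality gives $\|v/\ell\|\le\gamma_0^{-1}\|v\|+C\|\nabla v\|$. Thus

$$|(w,v)|\le\Gamma(w)+C\Theta\gamma_0^{-2}\big(\|v\|_a+\gamma_0^{-1}\|v\|\big)^2 .$$

Replacing $v$ by $\lambda v$ and optimizing over $\lambda>0$ proves (3.4). $\square$

The next lemma takes the place of assumption (4.27) in [14].

**Lemma 3.2.** *We have $\tilde\eta_k\le C_r\tilde\eta_{k+1}$, where $C_r\ge1$ depends only on $\Omega$, $L$, $n_0$ and the shape regularity.*

*Proof.* Let $v=R_{k+1}y$ and let $I_k$ be nodal interpolation onto $V_k$. If $\nabla v$ has no jumps inside $T\in\mathcal T_k$, then $v=I_kv$ on $T$. There are finitely many subdivision patterns of the reference simplex. By equivalence of norms and scaling, $\|\nabla(v-I_kv)\|_{L^2(T)}^2$ is therefore bounded by a multiple of the jump terms of $\tilde\eta_{k+1}^2$ inside $T$. Since $R_ky=R_kv$,

$$\|R_{k+1}y-R_ky\|_a\le\|v-I_kv\|_a\le C\tilde\eta_{k+1}.$$

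The same holds for $p$. By Lemma 2.2(i), the estimator of $(R_ky,R_kp)$ on $\mathcal T_{k+1}$ is at most $C\tilde\eta_{k+1}$. It is at least $c\tilde\eta_k$, because the local sizes of the two meshes are comparable. $\square$

**Theorem 3.3.** *There is $c_*>0$, depending only on $\Omega$, $L$, $u_a$, $u_b$, $n_0$ and the shape regularity, such that the following holds if $\Theta\le c_*$.*

(i) *With $C$ depending only on $\Omega$, $L$ and $\gamma_0$,*

$$\|y-y_k\|_a+\|p-p_k\|_a+\Gamma(u_k-u)^{1/2}\le C\sum_{j=1}^k2^{j-k}\big(\|y-R_jy\|_a+\|p-R_jp\|_a\big).\tag{3.6}$$

(ii) *Suppose also that $\max_{T\in\mathcal T_k}h_T\to0$, as in the safeguarded algorithm. Then, for some $\lambda<1$,*

$$\|u-u_k\|+\|y-y_k\|_a+\|p-p_k\|_a+\eta_k\le C\lambda^k.\tag{3.7}$$

*If moreover $\theta<\theta_*$ and $(y,p)\in\mathcal A^s$, the left-hand side is at most $C(\#\mathcal T_k)^{-s}$. The constants in (ii) may depend on $\alpha$, $y_d$ and the sequence of meshes.*

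*Proof.* Choose $c_*$ so that $q\le1/(2C_r)$, and put $e_k^2=\Gamma(w_k)+\|z_k\|^2$. Testing the variational inequality for $u_k$ with $u$ gives $\Gamma(w_k)\le-(p_k-p,w_k)$. Inserting both identities (2.5), we obtain

$$e_k^2\le(D_kz_k,w_{k-1})-(D_kz_{k-1},w_k)-(z_k,r_k^y)+(r_k^p,w_k).\tag{3.8}$$

By (2.3) and (3.4), $|(w,v)|\le q\gamma_0^{-1}\Gamma(w)^{1/2}\|v\|_a$ whenever $R_0v=0$. In view of (2.4), the first two terms on the right of (3.8) are together at most

$$q\big(\|z_k\|\Gamma(w_{k-1})^{1/2}+\|z_{k-1}\|\Gamma(w_k)^{1/2}\big)\le qe_ke_{k-1}.$$

Consequently

$$e_k\le qe_{k-1}+\gamma_0\|r_k^y\|_a+q\gamma_0^{-1}\|r_k^p\|_a.\tag{3.9}$$

Taking $v=Sw$ in (3.4) gives $\|Sw\|_a\le C\Gamma(w)^{1/2}$, with $C$ as in (i). Hence (2.5) implies

$$\|y_k-R_ky\|_a+\|p_k-R_kp\|_a\le C(e_k+e_{k-1}).\tag{3.10}$$

Iterating (3.9) now proves (i).

For (ii), note first that if some $\tilde\eta_k$ vanishes, then $\tilde\eta_1=0$ by Lemma 3.2, and all iterates are exact by (i). So assume $\tilde\eta_k>0$ for all $k$. Compactness of $S$ gives $\gamma(V_k)\to0$. Estimate the last two terms of (3.8) in $L^2$, using $\|w_k\|\le\alpha^{-1/2}e_k$, (2.3) and Lemma 2.2(ii). With Lemma 3.2 we find, for $k\ge2$,

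$$\frac{e_k}{\tilde\eta_k}\le\frac12\,\frac{e_{k-1}}{\tilde\eta_{k-1}}+C(1+\alpha^{-1/2})\gamma(V_k).$$

Thus $e_k+e_{k-1}=o(\tilde\eta_k)$. By (3.10) and Lemma 2.2(i),

$$\max_{\mathcal U\subset\mathcal T_k}|\eta_k(\mathcal U)-\tilde\eta_k(\mathcal U)|=o(\tilde\eta_k),\tag{3.11}$$

and the left-hand side of (3.7) is $O(\tilde\eta_k)$. For large $k$, (3.11) gives $\tilde\eta_k(\mathcal M_k)^2\ge\frac\theta2\tilde\eta_k^2$. Lemma 2.2(iii) then proves (3.7).

Finally let $\theta<\theta'<\theta_*$. By (3.11), the set in Lemma 2.2(iv) satisfies the marking criterion of the algorithm for large $k$. Minimality yields $\#\mathcal M_k\le1+C\tilde\eta_k^{-1/s}\le C'\tilde\eta_k^{-1/s}$. Parts (iii) and (v) of Lemma 2.2 and a geometric sum give $\#\mathcal T_k\le C\tilde\eta_k^{-1/s}$. $\square$

Now fix $y_d$ and let $(u^0,y^0,p^0)$ solve (2.2) with $\alpha=0$. We call $p^0$ *transversal* if there is $\sigma\in(0,\frac12]$ such that, for each $x\in\Omega$, one of the following holds almost everywhere on $B_{\sigma d_x}(x)$:

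$$|p^0|\ge\sigma d_x^2,\qquad\text{or}\qquad\partial_\nu p^0\ge\sigma d_x\ \text{ for a fixed unit vector }\nu=\nu(x).\tag{3.12}$$

This is a version, up to the boundary, of the usual requirement that $\nabla p^0\ne0$ on the switching set, cf. [5]. It holds if $p^0\in W^{2,\infty}(\Omega)$ and $|p^0(x)|+d_x|\nabla p^0(x)|\ge cd_x^2$. An example is $p^0=\sin(2\pi x_1)\sin(\pi x_2)$ on the unit square.

**Corollary 3.4.** *Let $\Omega$ be convex, $L=-\Delta$, and $p^0$ transversal. Then $\Theta\le C\gamma_0^2$, with $C$ independent of $\alpha$ and $\mathcal T_0$. Hence, for a sufficiently fine coarse mesh, Theorem 3.3 applies for all $\alpha>0$, and (3.6) holds uniformly in $\alpha$.*

*Proof.* We first show that $|\{|p^0|\le\varepsilon\}|\le C\sqrt\varepsilon$. The set where $\sigma d_x^2\le\varepsilon$ has measure $O(\sqrt\varepsilon)$. Cover the rest with balls $B_{\sigma d_x}(x)$ of bounded overlap. By (3.12), each contributes at most $C\varepsilon d_x^{d-2}$. Their sum is at most $C\varepsilon\int_{\{d_x\ge c\sqrt\varepsilon\}}d_x^{-2}\,dx\le C\sqrt\varepsilon$.

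For $w=u-u^0$, the two variational inequalities give

$$\int|p^0||w|+\|Sw\|^2\le\alpha\mu\|w\|_1\le\alpha\mu\beta\,|\{|p^0|\le2\alpha\mu\}|+\frac12\int|p^0||w|.$$

Hence $\|Sw\|\le C\alpha^{3/4}$, $\|w\|_1\le C\alpha^{1/2}$ and $\|w\|\le C\alpha^{1/4}$. Put $\pi_\alpha=p-p^0=S^2w$. From $H^2$ regularity and $H^2\subset C^{0,1/2}$ we get $|\pi_\alpha(x)|\le C\alpha^{3/4}d_x^{1/2}$ and $\|\Delta\pi_\alpha\|_\infty\le C\alpha^{1/4}$. The interior gradient estimate gives

$$|\nabla\pi_\alpha(x)|\le C\big(\alpha^{3/4}d_x^{-1/2}+\alpha^{1/4}d_x\big).$$

So there are $\alpha_1,C_1>0$ such that $p$ satisfies (3.12), with the right-hand sides halved, whenever $\alpha\le\alpha_1$ and $d_x^2\ge C_1\alpha$.

It remains to show that $d_x|Z_\varepsilon\cap B_\rho(x)|\le C\varepsilon\rho^{d-1}$ for $\varepsilon\ge\alpha$ and $\rho\le d_x/2$. By a covering argument we may assume $\rho\le\sigma d_x$. The bound is trivial if $\varepsilon\ge cd_x^2$. For suitable $c\le\sigma/2$, this includes the cases $\alpha>\alpha_1$ and $d_x^2<C_1\alpha$. In the remaining case, either $Z_\varepsilon\cap B_\rho(x)$ is null, or almost every line parallel to $\nu$ meets it in length at most $4\varepsilon/(\sigma d_x)$. Since $\ell(x)\le d_x$, the proof is complete. $\square$

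## 4. Targets that steer the adaptive algorithm

From now on $\Omega$ is convex, $L=-\Delta$, $u_a=-1$ and $u_b=1$. Every $p\in H^2(\Omega)\cap H_0^1(\Omega)$ is then the optimal adjoint state for the target

$$y_d=S\Pi(-p/\alpha)+\Delta p.\tag{4.1}$$

It is not enough to make the solution unstable, because discretization errors on the adaptive meshes might cancel the unstable component. We therefore prescribe finitely many meshes and use the last of them to displace the iterate. The tool is oscillating data, which residual estimators are known to overestimate [17].

Fix $\alpha$, $\theta$, $\mathcal T_0$, $\mathcal T_1$, and an open cube $Q'$ whose closure lies in $\Omega$.

**Lemma 4.1.** *There are nested meshes $\bar{\mathcal T}_k$, with $\bar{\mathcal T}_1=\mathcal T_1$ and mesh size tending to zero, whose spaces $\bar V_k$ have the following properties. Here $c_\theta\in(0,1)$ depends only on $\theta$, $d$ and $n_0$.*

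(i) *For infinitely many $K$ there is $\zeta\in\bar V_K$ that is $a$-orthogonal to $\bar V_{K-1}$, is affine on each element of $\bar{\mathcal T}_{K-1}$ not meeting $\overline{Q'}$, and satisfies $|\{\zeta<0\}\cap Q'|>c_\theta|Q'|$.*

(ii) *For each $K$ and $\tilde p\in\bar V_K$, there are $p\in H^2\cap H_0^1$, arbitrarily close to $\tilde p$ in $H^1\cap L^\infty$, for which the target (4.1) produces $\mathcal T_k=\bar{\mathcal T}_k$ for all $k\le K$.*

*Proof.* For $\omega\in C(\bar\Omega)$ with $1<\omega<2$, put $\iota(T)=h_T^2\int_T\omega$. We require that, on every refinement of $\mathcal T_1$, these numbers be distinct and that no subset carry exactly the fraction $\theta$ of their sum. This excludes countably many closed hyperplanes, so Baire's theorem provides such an $\omega$. Define $\bar{\mathcal T}_k$ by marking and refining with $\iota(T)$ in place of the squared indicators.

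Each step reduces $\sum_T\iota(T)$ at least by the factor $\lambda=1-\theta(1-2^{-2/d})$. The mesh size function therefore satisfies $\int_\Omega\bar h_k^2\le C\lambda^k$, and in particular $\|\bar h_k\|_\infty\to0$.

By Jensen's inequality, the mean of $\log(1/\bar h_k)$ over $Q'$ is at least $\frac k2\log(1/\lambda)-C$. In one step this function increases only on refined elements, and there by at most $(n_0/d)\log2$. The elements meeting $\partial Q'$ have total measure tending to zero. Hence, for infinitely many $K$, the elements of $\bar{\mathcal T}_{K-1}$ that lie in $Q'$ and are refined cover a fraction at least $c=c(\theta,d,n_0)>0$ of $Q'$.

For such $K$, let $\phi\in\bar V_K$ equal $1$ at the new nodes in $\overline{Q'}$ and $0$ at all other nodes. Put $\zeta=\pm(\phi-R_{\bar V_{K-1}}\phi)$. On a refined element in $Q'$ the function $\zeta$ is not affine, so it is nonzero almost everywhere on at least one child. Thus $|\{\zeta\ne0\}\cap Q'|\ge2^{-n_0}c|Q'|$. A suitable sign gives (i) with $c_\theta=2^{-n_0-2}c$.

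For (ii), we may replace $\tilde p$ by an approximation in $C_c^\infty(\Omega)$. Put

$$g_n=J\sqrt{2\omega}\cos(nx_1),\qquad p^{(n)}=\tilde p+Sg_n .$$

For fixed $J>0$ we have $g_n\rightharpoonup0$ in $L^2$, so $p^{(n)}\to\tilde p$ in $H^1\cap L^\infty$. Also $h_T^2\|g_n\|_{L^2(T)}^2\to J^2\iota(T)$.

For the corresponding targets, $\|y_d+g_n\|$, $\|u_k\|$ and $\|y_k\|_a$ are bounded independently of $J$ and $n$, and $\|p_k\|_a\le C+\|p^{(n)}\|_a$. As long as $\mathcal T_k=\bar{\mathcal T}_k$, it follows that

$$\limsup_{n\to\infty}\big|J^{-1}\eta_k(\{T\})-\iota(T)^{1/2}\big|\le C/J .$$

The first $K-1$ marking decisions for $\iota$ rest on finitely many strict inequalities. Choosing $J$ large and then $n$ large, we obtain (ii) by induction on $k$. $\square$

**Proposition 4.2.** *Let $E\subset\Omega$ be a closed box disjoint from $\overline{Q'}$, with $0<m:=|E|\le c_\theta|Q'|$. Let $P_0\in H_0^1(\Omega)$ be nonnegative and vanish near $E\cup\overline{Q'}$. For each $\tau\in(0,1)$ there are a target, an index $K\ge3$, a number $\Lambda>0$ and a set $E'\subset Q'$ with $|E'|>m$, such that the following holds with*

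$$f_{K-1}=u_{K-1}\chi_E-2\chi_{E'},\qquad f_k=u_k\chi_E\quad(k\ge K).$$

(a) *$|(Z_{1/\tau}\setminus E)\cap B_\rho|\le\tau\rho^{d-1}$ for all balls, and $|u|\le\tau$ on $E$.*

(b) *$\gamma(V_k)+\|w_k-f_k\|+\|u_k+1\|_{L^2(\Omega\setminus(E\cup Q'))}\le\tau$ for $k\ge K-1$.*

(c) *$\|R_kp\|_{L^2(E)}+\|\Lambda^{-1}p_k^*-P_0\|_a\le\tau$ for $k\ge K$.*

*Proof.* By approximation we may assume $P_0\in C_c^\infty(\Omega\setminus(E\cup\overline{Q'}))$. Take a large $K$ and a function $\zeta$ from Lemma 4.1(i). Let $h$ be the largest diameter in $\bar{\mathcal T}_{K-1}$, and let $N$ be the closed $2h$-neighbourhood of $\partial\Omega\cup\partial E\cup\partial Q'$. Then $|N\cap B_\rho|\le Ch\rho^{d-1}$.

Choose $\varepsilon_0>0$ so that $\zeta+\varepsilon_0\ne0$ almost everywhere and the set $E'=\{\zeta+\varepsilon_0<0\}\cap Q'$ has measure greater than $m$. Define $v\in\bar V_{K-1}$ at interior nodes by

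$$v=\begin{cases}-\zeta&\text{at vertices of elements meeting }E,\\ \varepsilon_0&\text{at vertices of elements meeting }\overline{Q'},\\ 1+\|\zeta\|_\infty&\text{at the other nodes.}\end{cases}$$

Let $I$ be nodal interpolation onto $\bar V_{K-1}$. Put $P=IP_0+\varepsilon_1(\zeta+v)$, where $\varepsilon_1>0$ satisfies $\varepsilon_1\|\zeta+v\|_a\le h$. Then $P\to P_0$ in $H^1$ as $K\to\infty$, and $P^-:=R_{\bar V_{K-1}}P=IP_0+\varepsilon_1v$. For small $h$:

- $P=0$ on $E$;
- $P\ge\varepsilon_1$ and $P^-\ge\varepsilon_1$ on $\Omega\setminus(N\cup E\cup Q')$;
- $P=\varepsilon_1(\zeta+\varepsilon_0)$ and $P^-=\varepsilon_1\varepsilon_0$ on $Q'$.

Apply Lemma 4.1(ii) to $\tilde p=\Lambda P$. We choose first $K$ large, then $\Lambda$ large, and then $p$ close to $\Lambda P$. Below, "small" means arbitrarily small under this order of choices, uniformly in $k$.

The set $Z_{1/\tau}\setminus E$ lies in the union of $N$ and finitely many slabs of width $O(1/\Lambda)$, one for each element of $\bar{\mathcal T}_K$ meeting $Q'$. On $E$, the function $p$ is uniformly small. This proves (a).

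The differences $R_kp-\Lambda P$ for $k\ge K$, and $R_{K-1}p-\Lambda P^-$, have energy norm at most $\|p-\Lambda P\|_a$. The controls are bounded, so $\|z_k\|\le C$. Since $p_k^*=R_kp+S_kz_{k-1}$, we obtain (c).

By (2.5) we also have $\|p_k-R_kp\|\le C$, with $C$ depending only on $\Omega$. Chebyshev's inequality now shows that on $\Omega\setminus E$, except on sets of small measure,

$$u=-\operatorname{sign}P,\qquad u_k=-\operatorname{sign}P\quad(k\ge K),\qquad u_{K-1}=-\operatorname{sign}P^-=-1 .$$

Since $\gamma(V_k)\le Ch$ for $k\ge K-1$, this proves (b). $\square$

For these targets put $t_k=\int f_k$. Since $|E'|>m$,

$$t_{K-1}\le-m,\qquad\|f_{K-1}\|_1\le3|t_{K-1}|,\qquad\|f_k\|_1\le m\quad(k\ge K).\tag{4.2}$$

For $k\ge K$ and $|f|\le2\chi_E$, Lemma 2.3 gives

$$z_k=S_{W_k}f_k+(S-S_{W_k})f_{k-1}+O(\tau)\quad\text{in }L^2,\tag{4.3}$$

$$(p_{k+1},f)=(z_{k+1},S_{W_{k+1}}f)+(z_k,(S-S_{W_{k+1}})f)+O(\tau).\tag{4.4}$$

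The constants depend only on $\Omega$. About the meshes after step $K$ we use only that they refine $\mathcal T_K$.

## 5. Examples of divergence

For the first example, let $\mathcal T_0$ belong to a shape-regular and quasi-uniform family, and write $H=h_0$. Then $\gamma_0\le CH$. Conversely, the sum $b$ of the element bubble functions is $a$-orthogonal to $V_0$, so $\|(S-S_0)1\|_a\ge(1,b)/\|b\|_a\ge cH$. Thus $\gamma_0$ is comparable to $H$. By (3.2), Theorem 3.3 therefore applies under (1.1) and (1.2).

We begin by finding a cube in which the coarse space barely responds to sources.

**Lemma 5.1.** *For each $\kappa\in(0,1)$ there are $c_\kappa,H_\kappa>0$ with the following property. If $H\le H_\kappa$, there are a cube $Q$ of side $c_\kappa H$ inside a coarse element and a function $G\in L^2(\Omega)$ such that $g:=\|G\|\ge c_\kappa H^{2-d/2}$, $\|G\|_1\le\kappa g$, and*

$$\Big\|Sf-\Big(\int f\Big)G\Big\|\le\kappa g\|f\|_1,\qquad\|S_0f\|\le\kappa g\|f\|_1\tag{5.1}$$

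*for all $f\in L^2(\Omega)$ vanishing outside $Q$.*

*Proof.* Let $G_x\ge0$ be the Green's function, so that $(G_x,f)=(Sf)(x)$. Let $\xi$ be a vertex of $\Omega$. Choose $T\in\mathcal T_0$ that contains $\xi$ and has a face $F\subset\partial\Omega$. Let $\lambda$ be the barycentric coordinate of $T$ that vanishes on $F$.

For small $H$, the set $\Omega_H=\Omega\cap B_{2H}(\xi)$ is a truncated cone, and no nonzero affine function vanishes on its lateral boundary. Compactness, Sobolev embedding and scaling give

$$\|\varphi\|_{L^\infty(T)}+H^{1/2}|\varphi|_{C^{0,1/2}(T)}\le CH^{2-d/2}|\varphi|_{H^2(\Omega_H)}\qquad\forall\varphi\in H^2\cap H_0^1 .\tag{5.2}$$

Interpolation and inverse estimates give $\|(S-S_0)f\|_\infty\le CH^{2-d/2}\|f\|$. On $T$, the function $S_0f$ is a multiple of $\lambda$. For $x,x'\in T$ and all $f\in L^2(\Omega)$, it follows that

$$|S_0f(x)|\le C\lambda(x)H^{2-d/2}\|f\|,\qquad\|G_x-G_{x'}\|\le C\Big(\frac{|x-x'|}H\Big)^{1/2}H^{2-d/2}.\tag{5.3}$$

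Next we bound $\|G_x\|$ from below. On the reference simplex, place the origin at the barycentre of $F$. Let $\chi$ be a smooth cutoff supported in a ball about the origin that meets no other face, with $\chi=1$ on the concentric ball of half the radius. Put

$$\varphi=n^{-1/2}\lambda\sum_{j=1}^n\chi(2^j\,\cdot).$$

The Hessians of the functions $\lambda\chi(2^j\cdot)$ are supported in disjoint annuli and are bounded in $L^2$, since $d\ge2$. So $|\varphi|_{H^2}\le C$, while $\varphi=\sqrt n\,\lambda$ near the origin.

Transport $\varphi$ to $T$ and extend it by zero. It then lies in $H^2(\Omega)\cap H_0^1(\Omega)$, and $\|\Delta\varphi\|\le CH^{d/2-2}$. Hence there is an interior point $x_0$ of $T$, whose barycentric coordinates depend only on $n$, with

$$\|G_{x_0}\|\ge\varphi(x_0)/\|\Delta\varphi\|\ge c\sqrt n\,\lambda(x_0)H^{2-d/2}.$$

Put $G=G_{x_0}$. Choose $n$ large, and then a cube $Q$ about $x_0$ whose side is a small multiple of $H$. By (5.3), we have $|S_0f(x)|\le\kappa g\|f\|$ and $\|G_x-G\|\le\kappa g$ for $x\in Q$. This gives (5.1) by duality. Finally,

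$$\|G\|_1=(S1)(x_0)\le CH^{2-d/2}|S1|_{H^2(\Omega_H)}$$

by (5.2), and the last seminorm tends to zero with $H$. $\square$

**Theorem 5.2.** *Let $\Omega$ be convex, $L=-\Delta$ and $U_{ad}=\{|u|\le1\}$, and let $\mathcal T_0$ belong to a shape-regular quasi-uniform family. There are $H_*,C_*>0$, depending only on $\Omega$, this family, $\theta$ and $n_0$, with the following property. Suppose that $\alpha,\delta>0$ and*

$$h_0\le H_*,\qquad h_0^3\min\{\delta,h_0\}\ge C_*\alpha.\tag{5.4}$$

*Then for every initial mesh $\mathcal T_1$ and every $R>0$ there is a target $y_d\in L^2(\Omega)$ such that*

(i) *$p$ has a $\delta$-layer, and $|Z_R\cap B_\rho|\le\delta\rho^{d-1}$ for all balls;*

(ii) *for some box $E$ and some index $K$, Algorithm 2.1 satisfies*

$$(-1)^j\int_Eu_{K+1+2j}\,dx\ge\frac{|E|}2\qquad\text{for all }j\ge0.$$

*In particular, the controls do not converge, even weakly.*

*Proof.* We may assume $\delta\le H$. Take $Q$, $G$ and $g$ from Lemma 5.1, with $\kappa$ to be fixed below. Inside $Q$ choose a cube $Q'$ of side $l=c_\kappa H/4$. Choose a box $E\subset Q$, disjoint from $\overline{Q'}$, with $d-1$ sides of length $l$ and thickness $c_1\delta$, where $c_1=\min\{1/8,c_\theta c_\kappa/4\}$. Then

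$$m=|E|\le c_\theta|Q'|,\qquad|E\cap B_\rho|\le\frac\delta2\rho^{d-1},\qquad g^2m\ge c(\kappa,c_\theta)H^3\delta .\tag{5.5}$$

Let $P_0\ge0$, with $\|P_0\|_a=1$, be supported in a ball of radius $\rho_0$ that lies inside a coarse element and outside $\bar Q$. Then $R_0P_0=0$ and $\|P_0\|\le C\rho_0$. Apply Proposition 4.2. For small $\tau$, part (a) and (5.5) give $|Z_{1/\tau}\cap B_\rho|\le\delta\rho^{d-1}$. Since $|\Omega\cap B_\rho|\le C\rho^{d-1}$, this implies (i) when $\tau$ is small enough.

In the rest of the proof, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $k\ge K$, by choosing first $\rho_0$ and then $\tau$. The constants in $O(\cdot)$ depend only on $\Omega$ and the mesh family.

*Step 1: the enrichment does not help in $Q$.* We claim that

$$\|S_{W_k}f\|\le C\kappa g\|f\|_1+o(1)\qquad\text{for }k\ge K,\ |f|\le2\chi_Q.\tag{5.6}$$

The $a$-orthogonal complement of $V_0$ in $W_k$ is spanned by

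$$\psi_1=(S_k-S_0)u_{k-1},\qquad\psi_2=\Lambda^{-1}(p_k^*-R_0p_k^*).$$

By (c), $\|\psi_2\|_a=1+o(1)$ and $\|\psi_2\|=o(1)$. By (b), $u_{k-1}$ is close to $-1$ outside $Q$. Testing $(S-S_0)u_{k-1}$ with the sum of the bubbles of the coarse elements not containing $Q$ therefore gives $\|\psi_1\|_a\ge cH$. By (2.3), $\|\psi_1\|\le C\|\psi_1\|_a^2$.

Moreover $a(\psi_1,\psi_2)=(u_{k-1},\psi_2)=o(1)$. After Gram–Schmidt orthonormalization, the second basis function thus still has $L^2$ norm $o(1)$. Hence

$$\|(S_{W_k}-S_0)f\|\le C|(f,\psi_1)|+o(1)\le C\big(\|Sf\|_1+\|S_0f\|_1\big)+o(1).$$

Now (5.1) and $\|G\|_1\le\kappa g$ prove (5.6).

*Step 2: the sign reverses every two steps.* Let $k\ge K$ and $t=t_{k-1}$, and suppose that

$$|t|\ge m/2,\qquad\|f_{k-1}\|_1\le3|t|.\tag{5.7}$$

From (4.3), (5.1) and (5.6),

$$z_k=tG+O(\kappa g|t|)+o(1),\qquad\|z_{k+1}\|=O(gm)+o(1).$$

Then (4.4) gives, for $|f|\le2\chi_E$,

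$$\Big|(p_{k+1},f)-g^2t\int f\Big|\le C_2\kappa g^2m|t|+o(1),$$

where $C_2\ge1$ is independent of $\kappa$.

Take $f=(u_{k+1}+\operatorname{sign}t)\chi_E$. The control $u_{k+1}-f$ is admissible, so

$$(p_{k+1},f)\le-\alpha(u_{k+1},f)\le2\alpha m\le4\alpha|t|.$$

Dividing by $g^2|t|$, we obtain

$$m+t_{k+1}\operatorname{sign}t\le C_2\kappa m+4\alpha/g^2+o(1).$$

Fix $\kappa=1/(8C_2)$, which determines $H_*$. By (5.5), we can choose $C_*$ so that (5.4) implies $\alpha\le g^2m/32$. Finally make the last term at most $m/4$. Then

$$t_{k+1}\operatorname{sign}t_{k-1}\le-m/2 .$$

Since $\|f_{k+1}\|_1\le m$, condition (5.7) holds again with $k+2$ in place of $k$. By (4.2), it holds for $k=K$, with $t_{K-1}<0$. Induction proves (ii). $\square$

**Remark 5.3.** Fix $n\ge1$ and $M>0$. For $\alpha\le1$, consider the targets with $|Z_\varepsilon\cap B_\rho|\le M\varepsilon^{1/n}\rho^{d-1}$ for all $\varepsilon\ge\alpha$ and all balls. This models an adjoint state that vanishes to order $n$ on a hypersurface. Apply Theorems 3.3 and 5.2 with $\delta=M\alpha^{1/n}$ and $R$ large. In the setting of Theorem 5.2, and among meshes with $h_0\le H_*$, the safeguarded algorithm converges for all these targets if $h_0\le c\alpha^{\sigma_n}$. It diverges for one of them if $h_0\ge C\alpha^{\sigma_n}$. Here

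$$\sigma_n=\min\Big\{\frac{n-1}{3n},\frac14\Big\},$$

which equals $0$, $1/6$ and $2/9$ for $n=1,2,3$.

Error estimates for bang-bang controls usually assume only a global bound on the measure of the sublevel sets of the adjoint state [7, 22]. The second example shows that such a bound on $p$ cannot replace (1.1), however fine the coarse mesh is.

**Theorem 5.4.** *Let $\Omega$ be convex, $L=-\Delta$ and $U_{ad}=\{|u|\le1\}$. Fix any $\mathcal T_0$, $\mathcal T_1$, $\theta\in(0,1)$ and $M>0$. For every sufficiently small $\alpha>0$ there is a target $y_d\in L^2(\Omega)$ such that*

$$|Z_\varepsilon|\le M\varepsilon\qquad\text{for all }\varepsilon\ge\alpha,\tag{5.8}$$

*and the controls of Algorithm 2.1 do not converge to $u$, even weakly.*

*Proof.* Let $x_0$ be an interior point of a coarse element, and let $G=G_{x_0}$ be the Green's function. Put $c_0=(S1)(x_0)>0$ and $X=V_0+\operatorname{span}\{S1\}$. Define $G_X\in X$ by $(G_X,f)=(S_Xf)(x_0)$.

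Since $V_0\cap H^2(\Omega)=\{0\}$ and $G$ is not constant, $SG\notin X$. Write $F^\perp=F-R_XF$. The functional $F\mapsto(G,F^\perp)=a(SG-R_XSG,F)$ is therefore nonzero on $C_c^\infty(\Omega)$. For $F$ in this space set

$$G_W=G_X-F^\perp/c_0,\quad A_0=\|G_W\|^2,\quad A_1=(G_W,G-G_W),\quad A_2=\|G-G_W\|^2.$$

As $A_2-A_0=\|G\|^2-2(G,G_W)$, we can fix $F$ so that

$$A_2>A_0+2/M.\tag{5.9}$$

*Step 1: the data.* For small $\rho$, choose cubes $Q'$ and $E$ with disjoint closures in $B_{\rho/2}(x_0)$. Their sides are fixed multiples of $\rho$, with $m=|E|\le c_\theta|Q'|$. We tie $\rho$ to $\alpha$ by $\alpha=2m/M$.

Let $0\le\chi\le1$ be a cutoff equal to $1$ on $B_\rho(x_0)$. For $d=3$ take a linear cutoff supported in $\overline{B_{2\rho}(x_0)}$. For $d=2$ take a logarithmic one supported in $\overline{B_{\sqrt\rho}(x_0)}$. Then $\vartheta=\|\chi\|_a^2$ is comparable to $\rho$ or to $1/|\log\rho|$, respectively. In both cases $\vartheta\to0$ and $\|\chi\|+\rho^{d/2}=o(\vartheta)$ as $\rho\to0$.

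Apply Proposition 4.2 with

$$P_0=(1-\chi)(S1+\vartheta F),$$

which is nonnegative for small $\rho$. For small $\tau$, part (a) gives $|Z_{1/\tau}|\le2m=M\alpha$. This implies (5.8) once $M/\tau\ge|\Omega|$.

*Step 2: the enriched space.* For $k\ge K$ put

$$Y=S\big(1-(u_{k-1}+1)\chi_{E\cup Q'}\big),\qquad X'=V_0+\operatorname{span}\{Y\},\qquad W'=X'+\operatorname{span}\{P_0\}.$$

Then $\|Y-S1\|_{H^2}=O(\rho^{d/2})=o(\vartheta)$. Here and below all estimates are uniform in $k$.

The function $\tilde\chi=\chi(S1+\vartheta F)$ is supported inside one coarse element, so it is $a$-orthogonal to $V_0$. Also $a(\tilde\chi,Y)=O(\|\chi\|)$. Therefore

$$\psi:=P_0-R_{X'}P_0=\vartheta F^\perp-\tilde\chi+o(\vartheta)\quad\text{in }H^1\cap L^\infty .$$

It follows that

$$\|\psi\|_a^2=c_0^2\vartheta(1+o(1)),\qquad\psi=-c_0+o(1)\ \text{ on }B_\rho(x_0),\qquad\psi/\vartheta\to F^\perp\ \text{ in }L^2 .$$

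For $|f|\le2\chi_{E\cup Q'}$ we conclude that, in $L^2$,

$$S_{W'}f=S_{X'}f+\frac{(f,\psi)}{\|\psi\|_a^2}\,\psi=\Big(\int f\Big)G_W+o(m),\qquad Sf=\Big(\int f\Big)G+o(m).\tag{5.10}$$

By (b) and (c), the functions $-y_k^*$ and $\Lambda^{-1}p_k^*$ differ from $Y$ and $P_0$ by $O(\tau)$ in the energy norm. For fixed small $\rho$, the functions $Y$ and $P_0$ are linearly independent modulo $V_0$, uniformly in $k$. We may thus choose $\tau=o(m^2)$ so small that (5.10) also holds with $W_k$ in place of $W'$.

*Step 3: the iteration.* By (4.3), (4.4) and (5.10), for $k\ge K$,

$$\|p_{k+1}-(A_0t_{k+1}+2A_1t_k+A_2t_{k-1})\|_{L^1(E)}=o(m^2).$$

Put $s_k=t_k/m$. Averaging $u_{k+1}=\Pi(-p_{k+1}/\alpha)$ over $E$ gives

$$s_{k+1}-\Pi\Big(-\frac M2(A_0s_{k+1}+2A_1s_k+A_2s_{k-1})\Big)=o(1).$$

The left-hand side increases in $s_{k+1}$ with slope at least one. Solving for its zero, we get

$$s_{k+1}=\Pi\Big(-\frac{2A_1s_k+A_2s_{k-1}}{A_0+2/M}\Big)+o(1).\tag{5.11}$$

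Without $\Pi$ and the error term, $(s_{k-1},s_k)\mapsto(s_k,s_{k+1})$ is a linear map independent of $\rho$. Its eigenvalues are nonreal, because $A_1^2\le A_0A_2$. Their modulus is $\lambda=(A_2/(A_0+2/M))^{1/2}$, which exceeds $1$ by (5.9). The map therefore multiplies a suitable norm $|\cdot|_*$ on $\mathbb R^2$ by $\lambda$.

Scale this norm so that it dominates the maximum norm. If $\Pi$ truncates, the new vector has a component of modulus one. In either case (5.11) gives

$$|(s_k,s_{k+1})|_*\ge\min\{\lambda|(s_{k-1},s_k)|_*,\,1\}-o(1).$$

By (4.2), $|s_{K-1}|\ge1$. For small $\rho$, induction yields $|(s_k,s_{k+1})|_*\ge1/2$ for all $k\ge K$. But $s_k$ is the mean of $u_k$ over $E$, and the mean of $u$ over $E$ has modulus at most $\tau$. Hence $u_k$ does not converge weakly to $u$. $\square$

**Remark 5.5.** The instability in Theorem 5.4 comes from the two enrichment functions. With $V_0$ alone, the number corresponding to $A_2$ would be $O(h_0^{4-d})$ on quasi-uniform meshes, and (5.9) would fail for small $h_0$. Both examples are worst-case statements over a class of targets. They do not assert divergence for every target with large $\Theta$.
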